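# Incremental Covering Without Cost Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartline and Sharp showed that an α-approximation for a monotonic covering problem with nonnegative, subadditive costs yields a 4α-approximation for its incremental version, in which the requirements grow over time. The result holds for both the min sum and min ratio objectives. The standard proof groups costs by powers of two and sums a geometric series. We give a proof that does neither. Each single-level solution is merged with the most recently built set that costs no more than it does. The merged set then costs at most twice the single-level solution, and the theorem follows by using this fact twice. The algorithm only compares costs, and it has no parameter.

## 1 Introduction

Suppose a water utility must connect new districts every year, following a known schedule. Pipes stay in the ground once laid. The utility's engineers can design a cheap network for any one year, but their designs for different years may have little in common. Building every design is wasteful, and building the final one at once overspends in the early years. Which designs should be built so that the network is reasonably cheap in every year?

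Hartline and Sharp [1] answer this question for covering problems in general. Their main result [1, Theorem 4.2] turns single-level solutions into a nested sequence of solutions and loses only a factor of four. This paper gives a simpler proof of it.

**Motivation and Related Work.** The proof in [1] uses the *doubling* method. It divides the single-level solutions into cost classes bounded by powers of two, keeps one solution per class, and bounds their union by a geometric series. The shortest published form of this argument that we know is the folklore analysis of online bidding recorded by Chrobak, Kenyon, Noga and Young [2, Lemma 2]. They convert bids to nested solutions in [2, Theorem 8(b)]. The framework of Lin, Nagarajan, Rajaraman and Williamson [3] also uses geometric cost classes, as does its refinement by Arutyunova and Röglin [4]. For Steiner trees under the sum objective alone, Charikar, Naor and Schieber [5] round the levels instead of the costs, and factors below four are known [5, 6].

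Our construction has several precedents. The closest is the two-level algorithm of [1, Theorem 4.1], which keeps the first solution only if it is cheap compared with the second. Balancing past spending against the next purchase is the break-even rule of ski rental [7]. Recording a predecessor for every level and tracing back is standard dynamic programming; Meng [8] uses predecessor tables to decide whether a given ratio is attainable in a bidding game. We have not found our selection rule or its analysis in earlier work.

**Our Results.** We reprove the theorem of [1] with the same constant, for both objectives and any number of levels. As in the original proof, feasible sets are monotonic and nested, and costs are nonnegative and subadditive. The idea is to build a merged set for *every* level, including the levels that end up being skipped. A level is skipped only because its merged set is expensive. This shows that its single-level solution is expensive too, so the level can afford what it receives instead. No rounding, geometric series or inductive cost estimate is needed.

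Section 2 states the model. Section 3 gives the proof and compares it with doubling. Section 4 shows that the same proof covers the Steiner tree variant treated in [1], and Section 5 discusses extensions.

## 2 The General Model

We use the model of [1].

**Single-Level Problems.** An instance of a covering problem $\Pi$ has a finite set $X$ of objects, a nonempty family $\mathcal F\subseteq 2^X$ of feasible solutions, and a cost function $v$ on $\mathcal F$. The family is *monotonic*, meaning closed under taking supersets. Costs satisfy

$$v(A)\ge 0 \qquad\text{and}\qquad v(A\cup B)\le v(A)+v(B).$$

The proof in [1] uses both properties implicitly. They hold whenever $v(S)=\sum_{x\in S}w_x$ with nonnegative weights. An algorithm $ALG$ *α-approximates* $\Pi$ if it returns a feasible set $ALG(\mathcal F)$ of cost at most $\alpha\cdot v(OPT(\mathcal F))$, where $OPT(\mathcal F)$ is a cheapest feasible set.

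**Incremental Problems.** An instance of $\Pi^k$ consists of $k$ instances of $\Pi$, called *levels*. They share $X$ and $v$, and their feasible families satisfy $\mathcal F_1\supseteq\dots\supseteq\mathcal F_k$. A solution is a sequence $\mathbf S=(S_1,\dots,S_k)$ that is *feasible* ($S_\ell\in\mathcal F_\ell$) and *incremental* ($S_\ell\subseteq S_{\ell+1}$). The min sum and min ratio objectives are

$$\mathcal V(\mathbf S)=\sum_\ell v(S_\ell),\qquad \mathcal R(\mathbf S)=\max_\ell\frac{v(S_\ell)}{v(OPT(\mathcal F_\ell))},$$

with $0/0$ read as 1. Every solution pays at least $v(OPT(\mathcal F_\ell))$ at level $\ell$. Hence a solution with $v(S_\ell)\le\beta\cdot v(OPT(\mathcal F_\ell))$ for all $\ell$ is a β-approximation for both objectives.

## 3 A General Approximation Algorithm

**Theorem 3.1** (Hartline and Sharp [1]) *Let $\Pi$ be a monotonic covering problem with nonnegative, subadditive costs, and let $ALG$ be an α-approximation for it. With $k$ calls to $ALG$ one can compute a solution of $\Pi^k$ that is a $4\alpha$-approximation for both min sum and min ratio.*

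*Proof.* Let $A_j=ALG(\mathcal F_j)$. It suffices to find a solution with $v(S_\ell)\le 4\,v(A_\ell)$ for all $\ell$.

Let $B_0=\emptyset$, counted at cost 0. For $j=1,\dots,k$, define

$$p(j)=\max\{\,p<j : v(B_p)\le v(A_j)\,\},\qquad B_j=B_{p(j)}\cup A_j .$$

Neither part of $B_j$ costs more than $A_j$, so

$$v(B_j)\le 2\,v(A_j)\qquad\text{for every level } j. \tag{1}$$

Starting with $j=k$, set $S_\ell=B_j$ for $p(j)<\ell\le j$, replace $j$ by $p(j)$, and repeat until $j=0$. The result is incremental because $B_{p(j)}\subseteq B_j$. It is feasible because $B_j\supseteq A_j\in\mathcal F_j\subseteq\mathcal F_\ell$.

If $\ell=j$, the cost bound follows from (1). If $p(j)<\ell<j$, then $v(A_j)<v(B_\ell)$ by the maximality of $p(j)$. Applying (1) at $j$ and at $\ell$ gives

$$v(S_\ell)=v(B_j)\;\le\;2\,v(A_j)\;<\;2\,v(B_\ell)\;\le\;4\,v(A_\ell).\qquad\square$$

Apart from the calls to $ALG$, the algorithm performs $k$ unions, $2k$ cost evaluations and $O(k^2)$ comparisons.

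As an illustration, let $A_1,\dots,A_4$ be disjoint sets with additive costs 2, 3, 4 and 7.

| level $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $v(A_j)$ | 2 | 3 | 4 | 7 |
| $p(j)$ | 0 | 1 | 1 | 3 |
| $v(B_j)$ | 2 | 5 | 6 | 13 |
| $S_j$ | $B_1$ | $B_3$ | $B_3$ | $B_4$ |

The set $B_2$ does not appear in the output, but it certifies the bound at level 2, where the last line of the proof reads $6\le 8<10\le 12$.

The doubling proofs are also short, so the useful comparison is by the steps they need. Those of [1, 2] choose a base, round the costs into classes, select a representative of each class, and sum a geometric series over all earlier classes. They also need some care with degenerate inputs. As written, the proof in [1] presumes that $v(A_1)>0$, that the costs $v(A_\ell)$ are nondecreasing, and that no class is empty, although each point is easy to repair. The proof above has one selection rule and one estimate, and these inputs need no separate treatment.

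Doubling can itself be streamlined by running it backwards. Take the last level $p$ with $v(A_p)<v(A_k)/2$, solve the first $p$ levels recursively, and give $S_p\cup A_k$ to the others. This avoids fixed classes. However, it still needs the tuned threshold $1/2$, and it needs the extra induction hypothesis $v(S_k)\le 2\,v(A_k)$, which sums the geometric series one term at a time. In contrast, (1) holds at level $j$ whatever the earlier sets cost. The only constant in our proof is the 2 that comes from uniting two sets.

## 4 Steiner Trees Revisited

Hartline and Sharp [1, Section 5] also apply their theorem to Steiner trees. There the union of two solutions may contain a cycle, so monotonicity fails. Our proof applies unchanged to any suitable substitute for the union, in the spirit of the augmentation step of [3].

Let $\mathcal F_1\supseteq\dots\supseteq\mathcal F_k$ be families of sets, not necessarily monotonic, with a nonnegative cost function $v$. For $c\ge1$, a *$c$-merge* is a procedure that takes $B\in\mathcal F_p$ and $A\in\mathcal F_j$ with $p<j$ and returns a set $B\oplus A\in\mathcal F_j$ such that

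$$B\subseteq B\oplus A\qquad\text{and}\qquad v(B\oplus A)\le c\cdot\max\{v(B),v(A)\}.$$

**Theorem 4.1** *For nested families with nonnegative costs, an α-approximation for each level and a $c$-merge together give a $c^2\alpha$-approximation for min sum and min ratio.*

*Proof.* Run the algorithm of Theorem 3.1 with $B_j=B_{p(j)}\oplus A_j$, taking $B_j=A_j$ when $p(j)=0$. Then $B_{p(j)}\subseteq B_j\in\mathcal F_j$, so the output is incremental and feasible. Also $v(B_j)\le c\,v(A_j)$ for every $j$, which settles the case $\ell=j$. For $p(j)<\ell<j$ we have $v(B_j)\le c\,v(A_j)<c\,v(B_\ell)\le c^2\,v(A_\ell)$. □

Consider Steiner trees with nonnegative edge weights and terminal sets $\emptyset\ne T_1\subseteq\dots\subseteq T_k$. A tree $B$ spanning $T_p$ and a tree $A$ spanning $T_j$ share a terminal, so their union is connected. Extending $B$ to a spanning tree of this union is a 2-merge. Theorem 4.1 therefore recovers the $4\alpha$ bound of [1] for incremental Steiner tree.

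## 5 Extensions

The selection rule does not depend on $c$, so the algorithm of Section 3 adapts to the cost function without being changed. For monotonic families with nonnegative weights and $v(S)=(\sum_{x\in S}w_x^q)^{1/q}$, $q\ge 1$, the union is a $2^{1/q}$-merge and the algorithm is a $4^{1/q}\alpha$-approximation. For $v(S)=\max_{x\in S}w_x$, the union is a 1-merge and nothing is lost. Doubling can match these bounds, but its base must be retuned for each cost function.

We have not tried to improve the constant. The factor four is optimal for deterministic online bidding, while randomized bidding achieves $e$ [2]. It would be interesting to know whether that bound also has a proof without cost classes.
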